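# Testing inverse problems without the operator: at what price?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider signal detection in the model $Y=Tf+\sigma\xi$, where $f$ lies in an ellipsoid $\mathcal F$. A direct test uses only the image $T\mathcal F$, which is shared by many pairs $(T,\mathcal F)$. We ask how close a single test can come to the minimax radius for all these pairs. For every ellipsoid and every noise level, the smallest possible loss is of order $\Lambda^{1/8}$, where $\Lambda$ is an explicit sum. A statistic of degree four attains it, whereas the best polynomial statistic of degree at most three loses a factor of order $\Lambda^{1/4}$. The price is bounded when $T\mathcal F$ is a Sobolev ellipsoid. It is of order $(\log\log\sigma^{-1})^{1/8}$ when $T\mathcal F$ is an analytic class.

## 1 Introduction

Suppose that we observe
$$Y=Tf+\sigma\xi,$$
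where $T$ is a linear operator, $\xi$ is a Gaussian white noise and $f$ belongs to an ellipsoid $\mathcal F$. We wish to decide whether $f=0$. For a known operator, the minimax rates of testing are given in [5] and [9].

Laurent, Loubes and Marteau [8] proved that, in four standard cases, any test which is minimax for the direct problem on $T\mathcal F$ is minimax for the inverse problem on $\mathcal F$. They concluded that one can dispense with the operator once the type of ill-posedness is known. Marteau and Mathé [10] later explained this transfer by interpolation.

This suggests reversing the point of view. Fix the image $T\mathcal F$, which is all that a direct test uses, and let the pair $(T,\mathcal F)$ vary. *Is there a test, direct or not, which is minimax for all these pairs? If not, how much must be lost?* All the pairs generate the same family of distributions, so the data cannot help to choose between them. Only the distance from the null hypothesis changes.

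The closest earlier results concern adaptation. Ingster, Sapatinas and Suslina [5] adapt to parametric families of smoothness and ill-posedness. Schluttenhofer and Johannes [13] give conditions under which a Bonferroni aggregate of direct tests adapts to both, and they prove lower bounds. In these works $T\mathcal F$ varies with the parameters, so that the cut-off is unknown. The papers [11] and [6] use a second sample which carries information on the operator. In [12] the operator belongs to a finite dictionary, and optimal separation conditions are obtained for dictionaries with two elements. To our knowledge, the cost due to the operator alone has not been determined.

We compute this cost, up to constants depending only on the error probabilities. The result is non-asymptotic and assumes only monotonicity of the sequences involved. It also allows for prior bounds on the ill-posedness. The cost is unbounded for three of the four image classes of [8]. Whenever it is unbounded, no quadratic statistic attains it, although a quadratic statistic is optimal for each single operator.

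Section 2 sets up the problem and Section 3 states the results. Section 4 presents the finite dimensional geometry behind them. Examples are treated in Section 5 and discussed in Section 6. All proofs are in Section 7.

## 2 Signal detection when only the image is known

In the bases of the singular value decomposition of $T$, the observations are
$$Y_j=b_j\theta_j+\sigma\epsilon_j=\nu_j+\sigma\epsilon_j,\qquad j\ge1, \tag{1}$$
with independent standard Gaussian variables $\epsilon_j$. We write $P_\nu$ for their law. As in [8], the singular values $b_j>0$ are non-increasing, and $\sum a_j^2\theta_j^2\le R^2$ for a positive non-decreasing sequence $a$. Operations on sequences are taken coordinatewise. With $c=a/b$, the smoothness constraint reads
$$\nu\in\mathcal E_c(R)=\Big\{\nu:\ \sum_{j\ge1}c_j^2\nu_j^2\le R^2\Big\}.$$

From now on $c$, $R$ and $\sigma$ are known, and $b$ is not. To describe what is known about $b$, let $p$ and $q$ be positive sequences such that
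$$p,\qquad q/p,\qquad c^2/q\qquad\text{are non-decreasing,}$$
and set
$$\mathcal B=\mathcal B(p,q)=\Big\{b>0:\ \frac{p_{j+1}}{p_j}\le\frac{b_j^2}{b_{j+1}^2}\le\frac{q_{j+1}}{q_j}\ \ \forall j\ge1\Big\}.$$
Thus $p^{-1/2}$ is the least ill-posed operator allowed and $q^{-1/2}$ the most ill-posed. The main case is the *full class* $\mathcal B(1,c^2)$, which consists of all factorizations $c=a/b$ with $a$ non-decreasing and $b$ non-increasing. We do not require $b_j\to0$, so the direct problem $b=1$ is included. Theorem 3.3 shows that compact operators suffice for the lower bound.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The signals *missed* by a level-$\alpha$ test $\Phi$ form the set
$$\mathcal M(\Phi)=\{\nu\in\mathcal E_c(R):\ P_\nu(\Phi=0)>\beta\}.$$
For the operator $b$, the usual separation radius of $\Phi$ and the minimax radius are given by
$$\rho^2(\Phi,b)=\sup_{\nu\in\mathcal M(\Phi)}\sum_{j\ge1}b_j^{-2}\nu_j^2,\qquad \rho(b)=\inf_\Phi\rho(\Phi,b),$$
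where the infimum runs over all level-$\alpha$ tests.

**Definition 2.1** *The loss of a level-$\alpha$ test $\Phi$ over $\mathcal B$ is*
$$\mathcal L(\Phi)=\sup_{b\in\mathcal B}\frac{\rho(\Phi,b)}{\rho(b)}\ \ge1 .$$
*The test has degree at most $d$ if $\Phi=\mathbf 1\{H(Y_1/\sigma,\dots,Y_n/\sigma)>0\}$ for some $n$ and some polynomial $H$ of degree at most $d$.*

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend on $\alpha$ and $\beta$ only.

## 3 Optimal strategies under smoothness constraints

Set
$$t_j=\frac{\sigma^2c_j^2}{R^2},\qquad D=\min\Big\{k:\ \sum_{j\le k}t_j^2\ge1\Big\}.$$
Let $\pi_j=1$ for $j<D$, and choose $\pi_D\in(0,1]$ so that $\sum_{j\le D}\pi_j^2t_j^2=1$.

**Proposition 3.1** *For every $b\in\mathcal B(1,c^2)$,*
$$\rho^2(b)\asymp\sigma^2\Big(\sum_{j\le D}\pi_j^2b_j^{-4}\Big)^{1/2}.$$

The order of $\rho(b)$ is essentially known from [5] and [9]. The point of this form is that one cut-off serves all the operators. Only the weights of the first $D$ observations remain uncertain.

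We measure this uncertainty by
$$\Lambda=\sum_{k=1}^Dv_k^2,\qquad\text{where}\qquad v_k=\pi_k\Big(\sum_{j\le D}\pi_j^2\min\Big(\frac{p_j}{p_k},\frac{q_j}{q_k}\Big)^2\Big)^{-1/2}. \tag{2}$$
The minimum in (2) equals $p_j/p_k\ge1$ when $j\ge k$, and $q_j/q_k$ when $j\le k$. Consequently
$$v_k\le1,\qquad v_k^2\le\frac1{D-k}\quad(k<D),\qquad 1\le\Lambda\le2+\log D. \tag{3}$$
The lower bound on $\Lambda$ follows from $v_k^2\ge\pi_k^2p_k^2/\sum_{j\le D}\pi_j^2p_j^2$.

For $I\subset\{1,\dots,D\}$, put $\mu(I)=\sum_{j\in I}v_j^2$. Scan $\{1,\dots,D\}$ from the left and close a block as soon as its mass $\mu$ reaches $1$. Join any remaining indices to the last block. This gives consecutive intervals $I_1,\dots,I_L$ with
$$1\le\mu(I_i)\le3,\qquad \Lambda/3\le L\le\Lambda .$$
Define the block statistics
$$Z_i=\sum_{j\in I_i}v_j\big(Y_j^2/\sigma^2-1\big)$$
and the two tests
$$\Phi^\star=\mathbf 1\Big\{\sum_{i=1}^LZ_i^2>2\Lambda+15\sqrt{L/\alpha}\Big\},\qquad \Phi^\circ=\mathbf 1\Big\{\sum_{i=1}^LZ_i>\sqrt{2\Lambda/\alpha}\Big\}.$$
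They have degree four and two respectively. Our main result is the following.

**Theorem 3.2** *The tests $\Phi^\star$ and $\Phi^\circ$ have level $\alpha$. For all $c,p,q,R,\sigma$, with infima taken over level-$\alpha$ tests:*

*(i)* $\ \inf_\Phi\mathcal L(\Phi)\asymp\mathcal L(\Phi^\star)\asymp\Lambda^{1/8}$;

*(ii)* $\ \inf\{\mathcal L(\Phi):\Phi\text{ has degree at most }3\}\asymp\mathcal L(\Phi^\circ)\asymp\Lambda^{1/4}$.

In Theorem 3.2 the worst operator may change with $\sigma$, whereas the rates in [8] concern a fixed operator. The next result shows that fixing the operator does not remove the loss.

**Theorem 3.3** *Fix $c,p,q,R$. Let $(\Phi_\sigma)_{\sigma>0}$ be level-$\alpha$ tests and let $\sigma_n\to0$. There exist $b\in\mathcal B$, independent of $\sigma$, and a subsequence of $(\sigma_n)$ along which*
$$\rho(\Phi_\sigma,b)\gtrsim\Lambda^{1/8}\rho(b).$$
*If $q_j\to\infty$, one can take $b_j\to0$.*

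*In particular, there is a family of tests with $\limsup_{\sigma\to0}\rho(\Phi_\sigma,b)/\rho(b)<\infty$ for each $b\in\mathcal B$ if and only if $\limsup_{\sigma\to0}\Lambda<\infty$.*

For comparison, we bound the loss of the direct chi-square tests of [8], and of maxima of such tests as used in [13].

**Proposition 3.4** *Assume $2\alpha+\beta<1$. Let $\Phi=\sup_{m\ge1}\mathbf 1\{\sum_{j\le m}Y_j^2>\tau_m\}$ have level $\alpha$, where $\tau_m\in[0,\infty]$. Then*
$$\mathcal L^2(\Phi)\gtrsim v_k\min\big(\sqrt k,\,1/t_k\big)\qquad\text{for all }k<D.$$

## 4 Geometry of the finite dimensional problem

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean structure of $\mathbb R^D$ or $\mathbb R^L$. Set $\tilde p=\pi p$, $\tilde q=\pi q$ and $\tilde t=\pi t$, so that $\|\tilde t\|=1$.

We represent a signal by its energies $x_j=\nu_j^2/\sigma^2$. The ellipsoid then becomes $\sum_jt_jx_j\le1$. We represent an operator by $w=b^{-2}$ and by $u=(\pi_jw_j)_{j\le D}$. As $b$ runs over $\mathcal B$, the vector $u$ runs over the cone
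$$W=\{u\in(0,\infty)^D:\ u/\tilde p\text{ is non-decreasing and }u/\tilde q\text{ is non-increasing}\}.$$
This cone is stable under coordinatewise maxima and minima. It contains the unit vectors $g^{(1)},\dots,g^{(D)}$ given by
$$g^{(k)}_j=v_k\min(\tilde p_j/\tilde p_k,\ \tilde q_j/\tilde q_k).$$
By the two monotonicity conditions,
$$u\ge(u_k/v_k)\,g^{(k)}\qquad\text{for all }u\in W,\ k\le D. \tag{4}$$
Taking norms in (4) gives $v_k=\max_{u\in W}u_k/\|u\|$, with the maximum attained at $g^{(k)}$. Hence $v=\max_kg^{(k)}$ belongs to $W$. It also follows that $\Lambda$ is the total sensitivity, in the sense of [7], of the family $\{u^2:u\in W\}$.

The first lemma says that $g^{(k)}$ is exponentially localized around $k$ when lengths are measured by $\mu$.

**Lemma 4.1** *Let $J$ be the set of integers between $j$ and $k$, endpoints included. Then*
$$\big(g^{(k)}_j\big)^2\le v_j^2\,e^{1-\mu(J)}.$$

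As a result, $W$ acts on signals like an orthant of dimension $L$. Define $z(x)\in\mathbb R^L$ by
$$z_i(x)=\sum_{j\in I_i}v_jx_j=E_\nu Z_i .$$

**Lemma 4.2** *Let $x\in[0,\infty)^D$. Every $u\in W$ satisfies $\langle u,x\rangle\le\sqrt{18}\,\|u\|\,\|z(x)\|$. Some $u\in W$ satisfies $\langle u,x\rangle\ge\|u\|\,\|z(x)\|/\sqrt5$.*

Lemma 4.2 is a variant of the discretization of quasi-concave functions used in interpolation theory, see [2] and [4]. We give a direct proof adapted to our blocks. The lemma removes the operator from the problem.

**Proposition 4.3** *For every level-$\alpha$ test,* $\ \mathcal L^2(\Phi)\asymp1+\sup_{\nu\in\mathcal M(\Phi)}\|z(x)\|$.

We must therefore detect the mean of $L$ independent statistics in Euclidean norm. In a Gaussian shift model this requires a norm of order $L^{1/4}$, which explains the exponent in Theorem 3.2. A similar mechanism gives the radius $\sigma(\log d)^{1/4}$ found by Wei, Wainwright and Guntuboyina [14] for testing against a monotone mean in $\mathbb R^d$. There the cone contains the signals, while here it contains the norms. Our prior on the blocks is a sparse prior of the type used in [1] and [14].

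The last lemma ensures that our least favourable signals fit in the ellipsoid.

**Lemma 4.4** *Let $l<D$ and $m_l=\mu(\{l+1,\dots,D\})$. Then*
$$\sum_{j\le l}t_jv_j\le2e^{-m_l/2}\qquad\text{and}\qquad v_l\le e^{1-m_l/2}.$$

## 5 Examples

In this section, the constants may also depend on $R$ and on the fixed sequences.

**Corollary 5.1**

*(i) **Mildly ill-posed class.** If $q_{2k}\le Kq_k$ for all $k$, then $\Lambda\le3K^2$.*

*(ii) **Severely ill-posed class.** If $p_{k+1}\ge e^{2\gamma}p_k$ for all $k$, with $\gamma>0$, then $\Lambda\le1+(1-e^{-4\gamma})^{-1}$.*

*(iii) **Unknown type.** Suppose that $\mathcal B$ contains $(k^{-r})_k$ and $(e^{-\gamma k^\zeta})_k$ for some $r\ge0$, $\gamma>0$ and $0<\zeta\le1$. Suppose also that $\log c_k$ grows at most polynomially. Then, as $\sigma\to0$,*
$$\Lambda\asymp\log D\asymp\log\log\sigma^{-1}.$$
*Moreover, the tests of Proposition 3.4 satisfy $\mathcal L(\Phi)\gtrsim(D^\zeta/\log D)^{1/4}$.*

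Table 1 applies this to the four image classes $c=a/b$ of [8], with $\mathcal B$ the full class. The first entry comes from (i) and the other three from (iii).

| | $b_k=k^{-r}$ | $b_k=e^{-\gamma k}$ |
|---|---|---|
| $a_k=k^s$ | $1$ | $(\log\log\sigma^{-1})^{1/8}$ |
| $a_k=\exp(\delta k^s)$ | $(\log\log\sigma^{-1})^{1/8}$ | $(\log\log\sigma^{-1})^{1/8}$ |

Table 1: *Order of the smallest loss when only $c=a/b$ is known.*

This does not conflict with Theorem 3.1 of [8], which concerns the particular factorization displayed in each cell. Table 2 compares the strategies for $c_k=k^se^{\gamma k}$ with $s\ge0$, where $D\asymp\log\sigma^{-1}$.

| Tests | Smallest loss over the full class |
|---|---|
| Direct chi-square tests and their maxima | $\gtrsim(\log\sigma^{-1}/\log\log\sigma^{-1})^{1/4}$ |
| Tests of degree at most three | $\asymp(\log\log\sigma^{-1})^{1/4}$ |
| Tests of degree at most four, or all tests | $\asymp(\log\log\sigma^{-1})^{1/8}$ |

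Table 2: *Three strategies for an analytic image class. The first line assumes $2\alpha+\beta<1$.*

## 6 Concluding Remarks

The results lead to the following recommendations.

- If the type of ill-posedness is known, in the sense of Corollary 5.1 (i) or (ii), the quadratic test $\Phi^\circ$ is minimax for all the operators at once, whatever the ellipsoid. This supports the conclusion of [8] beyond the four cases treated there.
- If the type is unknown, in the sense of (iii), no test is minimax for all the operators. One should then use $\Phi^\star$, which squares the block statistics before adding them.

The loss is specific to testing. Define $D'$ and $\pi'$ like $D$ and $\pi$, but through the condition $\sum_{j\le D'}\pi'_jt_j=1$, and put $\pi'_j=0$ for $j>D'$. For the criterion $\sum_jw_j(\hat\nu_j-\nu_j)^2$, the estimator $\hat\nu_j=\pi'_jY_j$ has risk at most
$$\sigma^2\Big(\sum_j\pi_j'w_j+w_{D'}/t_{D'}\Big)\le2\sigma^2\sum_j\pi'_jw_j .$$
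Assouad's lemma on the box $\{|\nu_j|\le\sigma\sqrt{\pi_j'}\}\subset\mathcal E_c(R)$ gives a lower bound of the same order. Thus one estimator of $Tf$ is minimax for all these norms.

We have not determined sharp constants. If $c$ is also unknown, our lower bounds remain valid, but the costs of adaptation studied in [5] and [13] appear as well and may be larger.

## 7 Proofs

### 7.1 Technical tools

The next two lemmas are standard, see [1] and [9].

**Lemma 7.1** *Let $x$ be a random vector taking finitely many values in $[0,\infty)^D$, and let $x'$ be an independent copy. Assume that*
$$E\exp(\langle x,x'\rangle/2)<1+4(1-\alpha-\beta)^2.$$
*Then for every level-$\alpha$ test $\Phi$ there is a signal $\nu$, supported in $\{1,\dots,D\}$, whose energy vector is a value of $x$ and which satisfies $P_\nu(\Phi=0)>\beta$.*

PROOF. Put $\nu_j=\pm\sigma\sqrt{x_j}$ with independent fair signs. Under $P_0$, the likelihood ratio of the resulting mixture has second moment
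$$E\prod_j\cosh\sqrt{x_jx'_j}\le E\exp(\langle x,x'\rangle/2).$$
The total variation distance between the mixture and $P_0$ is therefore smaller than $1-\alpha-\beta$. Hence the average of $P_\nu(\Phi=0)$ exceeds $\beta$. ∎

We fix $\eta=\eta(\alpha,\beta)\in(0,1/2]$ such that
$$\exp\big(e^{3\eta^2/2}-1\big)<1+4(1-\alpha-\beta)^2. \tag{5}$$
In particular, Lemma 7.1 applies to any deterministic $x$ with $\|x\|\le\eta$.

**Lemma 7.2** *Let $u\in(0,\infty)^D$. The test*
$$\mathbf 1\Big\{\sum_{j\le D}u_j(Y_j^2/\sigma^2-1)>\|u\|\sqrt{2/\alpha}\Big\}$$
*has level $\alpha$, and every signal that it misses satisfies $\langle u,x\rangle\lesssim\|u\|$.*

PROOF. Take $\|u\|=1$. The statistic has mean $m=\langle u,x\rangle$ and variance $2+4\sum u_j^2x_j\le2+4m$. Chebyshev's inequality gives the level. For a missed signal with $m>\sqrt{2/\alpha}$, it also gives $\beta<(2+4m)/(m-\sqrt{2/\alpha})^2$, which bounds $m$. ∎

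### 7.2 Proof of Proposition 3.1

The sequence $w/t$ is non-increasing. Hence $u\ge(w_D/t_D)\,\tilde t$, and $w_D/t_D\le\|u\|$. For $\nu\in\mathcal E_c(R)$ we also have $\sum_{j\ge D}w_jx_j\le w_D/t_D$. Therefore
$$\langle u,x\rangle\ \le\ \sigma^{-2}\sum_{j\ge1}b_j^{-2}\nu_j^2\ \le\ \langle u,x\rangle+\|u\|. \tag{6}$$
Together with Lemma 7.2, this gives $\rho^2(b)\lesssim\sigma^2\|u\|$.

For the converse, take $x=\eta\,\pi u/\|u\|$. Then $\|x\|\le\eta$, and $\sum_jt_jx_j=\eta\langle\tilde t,u\rangle/\|u\|\le1$. By Lemma 7.1, every level-$\alpha$ test misses a signal with these energies. Since $\sum_jw_jx_j=\eta\|u\|$, we get $\rho^2(b)\ge\eta\sigma^2\|u\|$. ∎

### 7.3 Proofs of the results of Section 4

**Proof of Lemma 4.1.** Let $A_k=\tilde p_k^2/v_k^2$ and $B_k=\tilde q_k^2/v_k^2$. Since $v\in W$, the sequence $A$ is non-increasing and $B$ is non-decreasing. By (2),
$$A_k\ge\sum_{j\ge k}\tilde p_j^2,\qquad B_k\ge Q_k:=\sum_{j\le k}\tilde q_j^2 .$$
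Let $j\le k$. For $j\le i\le k$ we have $B_i\ge\max(Q_i,B_j)$. Hence, with $Q_0=0$,
$$\mu(J)=\sum_{i=j}^k\frac{Q_i-Q_{i-1}}{B_i}\le\int_0^{B_k}\frac{dy}{\max(y,B_j)}=1+\log\frac{B_k}{B_j}.$$
It follows that $(g_j^{(k)})^2=v_j^2B_j/B_k\le v_j^2e^{1-\mu(J)}$.

For $j\ge k$, the same computation with the tail sums of $\tilde p^2$ gives $\mu(J)\le1+\log(A_k/A_j)$. We conclude from $(g_j^{(k)})^2=v_j^2A_j/A_k$. ∎

**Proof of Lemma 4.2.** Let $k\in I_i$ and $j\in I_{i'}$ with $d=|i-i'|\ge1$. There are $d-1$ whole blocks between $j$ and $k$, so Lemma 4.1 gives $(g^{(k)}_j)^2\le v_j^2e^{2-d}$. The blocks with $d\ge5$ thus contribute at most
$$6\sum_{d\ge5}e^{2-d}<\tfrac12$$
to $\|g^{(k)}\|^2=1$.

Now let $u\in W$ and $y_i=\max_{k\in I_i}u_k/v_k$. Applying (4) at a maximizing index, we obtain
$$\frac{y_i^2}2\le\sum_{|i'-i|\le4}\ \sum_{j\in I_{i'}}u_j^2 .$$
Summing over $i$ gives $\|y\|^2\le18\|u\|^2$. The first claim follows, because $\langle u,x\rangle\le\langle y,z(x)\rangle$.

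For the second claim, we may assume $z=z(x)\ne0$. Write $I_i=\{k,\dots,l\}$. Let $h^{(i)}$ equal $g^{(k)}$ on $\{1,\dots,k\}$, $v$ on $I_i$, and $g^{(l)}$ on $\{l,\dots,D\}$. The three pieces agree at $k$ and $l$, and membership of $W$ is a condition on consecutive ratios. Hence $h^{(i)}\in W$, and $\|h^{(i)}\|^2\le1+3+1=5$. The vector $u=\max_iz_ih^{(i)}$ then belongs to $W$. It satisfies $\|u\|^2\le5\|z\|^2$ and $\langle u,x\rangle\ge\|z\|^2$. ∎

**Proof of Proposition 4.3.** By Proposition 3.1, inequality (6) and $\mathcal L(\Phi)\ge1$,
$$\mathcal L^2(\Phi)\asymp1+\sup_{\nu\in\mathcal M(\Phi)}\ \sup_{u\in W}\frac{\langle u,x\rangle}{\|u\|}.$$
It remains to apply Lemma 4.2. ∎

**Proof of Lemma 4.4.** Let $S_j=\sum_{i\le j}\tilde t_i^2$, so that $S_0=0$ and $S_D=1$. Since $t/q$ is non-decreasing,
$$v_j^{-2}\ge\sum_{i\le j}\tilde q_i^2/\tilde q_j^2\ge S_j/\tilde t_j^2\qquad(j\le D).$$
For $l<D$, this gives
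$$\sum_{j\le l}t_jv_j\le\sum_{j\le l}\frac{S_j-S_{j-1}}{\sqrt{S_j}}\le2\sqrt{S_l},\qquad m_l\le\sum_{j=l+1}^D\frac{S_j-S_{j-1}}{S_j}\le\log\frac1{S_l}.$$
These two bounds prove the first inequality. For the second, (3) gives $m_l\le2+\log(D-l)$ and $v_l^2\le1/(D-l)$. ∎

### 7.4 Proof of Theorem 3.2 (i)

**Upper bound.** The variables $Z_i$ are independent, with means $z_i=z_i(x)$. Since $v_j\le1$, their second and fourth cumulants satisfy
$$2\mu(I_i)\le\kappa_{2,i}=2\sum_{j\in I_i}v_j^2(1+2x_j)\le6+4z_i,$$
$$\kappa_{4,i}=48\sum_{j\in I_i}v_j^4(1+4x_j)\le144+192z_i .$$
Let $U=\sum_iZ_i^2$. Under $P_0$, we have $EU=2\Lambda$ and
$$\operatorname{Var}U=\sum_i(\kappa_{4,i}+2\kappa_{2,i}^2)\le216L.$$
By Chebyshev's inequality, $\Phi^\star$ has level $\alpha$.

Under $P_\nu$, we have $EU\ge2\Lambda+\|z\|^2$. Expanding $Z_i^2$ around $z_i$, we get
$$\operatorname{Var}Z_i^2\le8z_i^2\kappa_{2,i}+2(\kappa_{4,i}+2\kappa_{2,i}^2)\le432+576z_i+112z_i^2+32z_i^3\le1152(1+z_i^3).$$
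Thus $\operatorname{Var}U\le1152(L+\|z\|^3)$. If $\|z\|^2\ge K\sqrt L$ with $K\ge30/\sqrt\alpha$, then
$$P_\nu(\Phi^\star=0)\le\frac{4\operatorname{Var}U}{\|z\|^4}\le4608\,\big(K^{-2}+K^{-1/2}\big).$$
This is at most $\beta$ for $K=K(\alpha,\beta)$ large enough. Every missed signal therefore satisfies $\|z\|\lesssim L^{1/4}$. Proposition 4.3 gives $\mathcal L(\Phi^\star)\lesssim\Lambda^{1/8}$.

**Lower bound.** If $L=1$, then $\Lambda\le3$ and there is nothing to prove. Let $L\ge2$ and $N=\lfloor\sqrt{L-1}\rfloor$, so that $N\ge\sqrt L/2$. Divide the first $N^2$ blocks into $N$ groups of $N$ blocks. In each group select one block, uniformly and independently. Put $x_j=\eta v_j$ on the selected blocks and $x_j=0$ elsewhere.

The last block is never selected, so Lemma 4.4 gives $\sum_jt_jx_j\le2\eta\le1$. Two independent draws share a number $M$ of blocks which is binomial with parameters $N$ and $1/N$. Moreover $\langle x,x'\rangle\le3\eta^2M$. Hence
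$$Ee^{\langle x,x'\rangle/2}\le\Big(1+\frac{e^{3\eta^2/2}-1}N\Big)^N\le\exp\big(e^{3\eta^2/2}-1\big).$$
By (5) and Lemma 7.1, every level-$\alpha$ test misses a signal, supported in $\{1,\dots,D\}$, such that
$$x\le\eta v\qquad\text{and}\qquad\|z(x)\|\ge\eta\sqrt N. \tag{7}$$
Proposition 4.3 gives $\mathcal L^2(\Phi)\gtrsim\sqrt N\gtrsim\Lambda^{1/4}$. ∎

### 7.5 Proof of Theorem 3.2 (ii)

The test $\Phi^\circ$ is that of Lemma 7.2 with $u=v$. It has level $\alpha$, and its missed signals satisfy $\|z\|\le\sum_iz_i=\langle v,x\rangle\lesssim\sqrt\Lambda$. By Proposition 4.3, this proves the upper bound.

For the lower bound we may again assume $L\ge2$. Let $0<\kappa\le1/3$. For $i\le L/2$, put
$$x^{(i)}=\kappa\sqrt L\,v\,\mathbf 1_{I_i}.$$
Every $l\in I_i$ has $m_l\ge L/2$, and $\sqrt L\,e^{-L/4}\le1$. Using Lemma 4.4 for the first two bounds, we get
$$\sum_jt_jx_j^{(i)}\le2\kappa\le1,\qquad\max_jx_j^{(i)}\le e\kappa\le1,\qquad\|x^{(i)}\|^2\le\kappa L,\qquad\|z(x^{(i)})\|\ge\kappa\sqrt L. \tag{8}$$
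By Proposition 4.3, it suffices to show that, for some $\kappa=\kappa(\alpha,\beta)$, every level-$\alpha$ test $\mathbf 1\{H(Y/\sigma)>0\}$ of degree at most three misses a signal with one of these energy vectors.

If $H$ is constant, the test never rejects. Otherwise, normalize $H$ so that $\operatorname{Var}H(\epsilon)=1$, and regard it as a polynomial in at least $D$ variables. Draw $i$ uniformly in $\{1,\dots,\lfloor L/2\rfloor\}$, and let $y_j=\pm(x_j^{(i)})^{1/2}$ with independent fair signs, all independent of $\epsilon$.

**Step 1: a moment bound.** Fix $i$, and write $x=x^{(i)}$ and $\bar x=\max_jx_j\le1$. Let $G$ be a symmetric tensor of order $r\in\{1,2,3\}$. Let $\|G\|_i^2$ be the sum of the squares of its entries whose indices all lie in $I_i$. We claim that
$$E\big[\langle G,y^{\otimes r}\rangle^2\,\big|\,i\big]\le9\big(\bar x+\|x\|^2\big)\|G\|_i^2 . \tag{9}$$

For $r=1$, the left side is at most $\bar x\|G\|_i^2$.

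For $r=2$, we use the orthogonal decomposition
$$\langle G,y^{\otimes2}\rangle=\sum_jG_{jj}x_j+\sum_{j\ne k}G_{jk}y_jy_k.$$
By the Cauchy–Schwarz inequality, the left side of (9) is at most $(\|x\|^2+2\bar x^2)\|G\|_i^2$.

For $r=3$, we use the orthogonal decomposition
$$\langle G,y^{\otimes3}\rangle=\sum_ly_l\Big(G_{lll}x_l+3\sum_{j\ne l}G_{jjl}x_j\Big)+\sum_{j,k,l\text{ distinct}}G_{jkl}y_jy_ky_l.$$
It gives the bound $(9\bar x\|x\|^2+6\bar x^3)\|G\|_i^2$. This proves (9).

By (8), $\bar x+\|x\|^2\le3\kappa L$. Also $\sum_i\|G\|_i^2\le\|G\|^2$, where $\|G\|$ is the Hilbert–Schmidt norm, and $\lfloor L/2\rfloor\ge L/3$. Averaging (9) over $i$ gives
$$E\langle G,y^{\otimes r}\rangle^2\le81\kappa\|G\|^2. \tag{10}$$

**Step 2: the statistic hardly moves.** Let $H=\sum_{d\le3}H_d$ be the Hermite decomposition of $H$. For $1\le r\le3$,
$$E\|\nabla^rH(\epsilon)\|^2=\sum_{d\ge r}\frac{d!}{(d-r)!}\,EH_d(\epsilon)^2\le6 .$$
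By Taylor's formula,
$$\Delta:=H(\epsilon+y)-H(\epsilon)=\sum_{r=1}^3\frac1{r!}\langle\nabla^rH(\epsilon),y^{\otimes r}\rangle .$$
Applying (10) conditionally on $\epsilon$, we obtain $E\Delta^2\le C_1\kappa$ for an absolute constant $C_1$.

**Step 3: anti-concentration.** The Carbery–Wright inequality [3, Theorem 8] states that a non-zero polynomial $H$ of degree at most $d$ in independent standard Gaussian variables satisfies
$$P\big(|H|\le\delta(EH^2)^{1/2}\big)\le Cd\,\delta^{1/d}\qquad\text{for all }\delta>0,$$
where $C$ is an absolute constant. Here $EH^2\ge1$, so
$$P\big(H(\epsilon+y)>0\big)\le P\big(H(\epsilon)>0\big)+P\big(|H(\epsilon)|\le\delta\big)+P(|\Delta|>\delta)\le\alpha+3C\delta^{1/3}+\frac{C_1\kappa}{\delta^2}.$$
Choose first $\delta$ and then $\kappa$, depending only on $\alpha$ and $\beta$, so that the right side is smaller than $1-\beta$. Then the signal $\nu=\sigma y$ is missed for some value of $y$. ∎

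### 7.6 Proof of Theorem 3.3

We construct $w=b^{-2}$ by stages, starting from $w_1=1$. Suppose that $w_1,\dots,w_K$ have been chosen, with consecutive ratios as required by $\mathcal B$. Since $D\to\infty$ as $\sigma\to0$, we can select a later term $\sigma$ of the sequence for which $D\ge3K$. If $L=1$, the required inequality holds at this $\sigma$ for every continuation of $w$, and we extend $w$ up to the index $D$ in any admissible way.

If $L\ge2$, let $x$ be the energy vector of a signal missed by $\Phi_\sigma$ and satisfying (7). Put $x'=x\mathbf 1_{\{j>K\}}$. By (3), $\mu(\{1,\dots,K\})\le K/(D-K)\le1/2$. Therefore
$$\|z(x')\|\ge\eta\sqrt N-\eta/2\ge\eta\sqrt N/2 .$$
Lemma 4.2 provides $u'\in W$ with $\langle u',x'\rangle\gtrsim\sqrt N\,\|u'\|$. Rescale it so that $u'_K=w_K$, and set $w_j=u'_j/\pi_j$ for $K<j\le D$. The consecutive ratios remain admissible.

Since $w$ is non-decreasing and $2K<D$,
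$$\sum_{j\le K}w_j^2\le\sum_{K<j\le2K}w_j^2\le\|u'\|^2 .$$
The vector $u=(\pi_jw_j)_{j\le D}$ thus satisfies $\|u\|^2\le2\|u'\|^2$ and $\langle u,x\rangle\ge\langle u',x'\rangle$. By (6) and Proposition 3.1,
$$\rho^2(\Phi_\sigma,b)\ge\sigma^2\langle u,x\rangle\gtrsim\sqrt N\,\sigma^2\|u\|\gtrsim\Lambda^{1/4}\rho^2(b)$$
for every admissible continuation of $w$ beyond $D$.

If $q_j\to\infty$, we continue with $w_{j+1}/w_j=q_{j+1}/q_j$ until $w$ has doubled, before starting the next stage. This ensures $b_j\to0$. Repeating the construction proves the first assertion. The last assertion follows from it and from the bound on $\mathcal L(\Phi^\star)$. ∎

### 7.7 Proof of Proposition 3.4

Fix $k<D$. Write $\Phi=\max(\Phi',\Phi'')$, where $\Phi'$ gathers the indices $m<k$ and $\Phi''$ the indices $m\ge k$. Both tests have level $\alpha$. Let $\eta'=\eta(\alpha,\alpha+\beta)$ and $e_k=\eta'\min(\sqrt k,1/t_k)$. Let $\nu$ have the single non-zero coordinate $\nu_k=\sigma\sqrt{e_k}$. Then $\nu\in\mathcal E_c(R)$, and $P_\nu(\Phi'=1)\le\alpha$.

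The vector with energies $e_k/k$ on $\{1,\dots,k\}$ has norm at most $\eta'$. By Lemma 7.1, some signal with these energies makes $\Phi''$ accept with probability larger than $\alpha+\beta$. The test $\Phi''$ is invariant under orthogonal transformations of the first $k$ coordinates, so the same holds for $\nu$. Hence $\Phi$ misses $\nu$. For this signal $\|z\|=v_ke_k$, and Proposition 4.3 applies. ∎

### 7.8 Proof of Corollary 5.1

(i) We may assume $D\ge2$. There are at least $D/3$ indices $j$ with $D/2\le j<D$. For each of them the minimum in (2) is at least $1/K$. Hence $v_k^2\le3K^2/D$ for all $k\le D$.

(ii) For $k<D$, the term $j=D-1$ in (2) gives $v_k\le p_k/p_{D-1}\le e^{-2\gamma(D-1-k)}$. We sum the squares and use $v_D\le1$.

(iii) The assumptions give $p_j/p_k\le(j/k)^{2r}$ for $j\ge k$. For $j\le k\le D$, together with the concavity of $k\mapsto k^\zeta$, they give
$$\frac{t_j}{t_k}\le\frac{q_j}{q_k}\le e^{-2\gamma(k^\zeta-j^\zeta)}\le\exp\big(-2\gamma\zeta D^{\zeta-1}(k-j)\big). \tag{11}$$
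For $D/2\le k<D$, it follows that
$$v_k^{-2}\le16^r(D-k)+\sum_{n\ge0}e^{-4\gamma\zeta D^{\zeta-1}n}\lesssim D-k+D^{1-\zeta}. \tag{12}$$
Summing the reciprocals gives $\Lambda\gtrsim\log D$, and (3) gives the reverse inequality.

Next, $t_{D-1}<1$ and $c_k\gtrsim e^{\gamma k^\zeta}$ imply $D\lesssim(\log\sigma^{-1})^{1/\zeta}$. In the other direction, $Dt_D^2\ge1$ and the growth condition on $c$ imply that $\log\sigma^{-1}$ is bounded by a power of $D$. Hence $\log D\asymp\log\log\sigma^{-1}$.

Finally, take $k=D-1-\lceil D^{1-\zeta}\log D/(4\gamma\zeta)\rceil$, which is at least $D/2$ for small $\sigma$. By (11) and $t_{D-1}<1$, we have $t_k\le D^{-1/2}$. By (12), $v_k^{-2}\lesssim D^{1-\zeta}\log D$. Proposition 3.4 then gives $\mathcal L^4(\Phi)\gtrsim D^\zeta/\log D$. ∎
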